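\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\bpcu}{\mathrm{bpcu}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Carbon Copy onto Dirty Paper Channel\\ with Star and Network States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``carbon copy onto dirty paper'' channel, one message is sent to $M$ receivers. Each receiver is disturbed by unit-variance Gaussian noise and by its own Gaussian state, which only the transmitter knows.
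Rini and Shamai found the capacity to within $2.25$ bits-per-channel-use when all states have one variance and one pairwise correlation.
We enlarge this class and reduce the gap, for every $M$ and every transmit power.
For \emph{star states}, which include their model as well as independent states of arbitrary variances with an arbitrary common component, we find the capacity to within $1.08$ bits.
For \emph{network states}, which include every covariance whose inverse is a diagonally dominant M-matrix, and hence tree-structured and exponentially correlated states, we find it to within $2.12$ bits.
For any other non-singular covariance, the gap grows by at most $\frac12\log_2(2/\epsilon)$, where $\epsilon$ is the least eigenvalue of the correlation matrix.
The inner bound superimposes many lattice layers, each pre-coded against one state.
The outer bound holds for every covariance and comes from adding Gaussian noise whose covariance is adapted to the code.
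\end{abstract}

\begin{IEEEkeywords}
Gel'fand-Pinsker Problem;
Carbon Copying onto Dirty Paper;
Fisher Information;
Effective Resistance.
\end{IEEEkeywords}

\medskip

The Gel'fand-Pinsker (GP) channel \cite{GP} models a link whose state is revealed in advance to the encoder only.
When state and noise are additive and Gaussian, Costa \cite{Costa} proved that the state costs no rate.
This is no longer so when one codeword must serve several receivers with different states.
That model is the ``Carbon Copying onto Dirty Paper'' (CCDP) channel of Khisti, Erez, Lapidoth and Wornell \cite{KELW}.

Rini and Shamai \cite{RS16} determined the capacity of the CCDP channel to within $2.25$ bits-per-channel-use (bpcu) for any number of receivers, provided that the states are statistically equivalent.
They left other covariances open, noting that the receivers then differ in what they can decode, so that the time-sharing is hard to optimize and to match with an outer bound.
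They later settled independent states of unequal variances for three receivers, to within $3$ bpcu \cite{RS17b}.

In this correspondence we remove the symmetry among the receivers for two classes of covariances.
For star states, which include both \cite{RS16} and \cite{RS17b}, the gap is $1.08$ bpcu for any number of receivers.
For network states, in which the variances of the state differences are the effective resistances of an electrical network, it is $2.12$ bpcu.
The second class contains an open set of covariance matrices, and it allows the receivers to form clusters on any number of scales.
Neither gap depends on the number of receivers, on the power, or on the covariance within the class.

The paper is organized as follows.
Sec.~\ref{sec:model} defines the channel and the two classes, and Sec.~\ref{sec:related} reviews earlier work.
Star states are treated in Sec.~\ref{sec:star}.
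Sec.~\ref{sec:network} contains the general bounds and the main result, on network states.
Sec.~\ref{sec:any} considers other covariances and Sec.~\ref{sec:conclusion} concludes.
The main text explains the arguments; complete proofs are in the appendices.

\section{Channel Model}
\label{sec:model}

The outputs of the $M$-user CCDP channel, $M\ge2$, are
\begin{equation}
Y_m^N=X^N+S_m^N+Z_m^N,\qquad m\in[1\ldots M].
\end{equation}
The noise $Z_m^N$ is iid $\Ncal(0,1)$ and the state vector $S=(S_1,\dots,S_M)$ is iid $\Ncal(0,\Sigma_S)$ over time.
The state gain $c$ of \cite{RS16} is absorbed in $\Sigma_S$.
The input is a function of the uniform message $W$ and of all the state sequences, with $\Ebb\|X^N\|^2\le NP$.
Messages, states and noises are independent.
The capacity $\Ccal$ is the supremum of the rates at which all receivers can decode $W$ with vanishing error probability.
The CCDP channel with Equivalent States (CCDP-ES) of \cite{RS16} has
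\begin{equation}
\Sigma_S=c^2\big((1-\rho)I+\rho\ones\ones^T\big),\qquad -1/(M-1)\le\rho\le1 .
\end{equation}

Logarithms are natural, and $1\ \bpcu$ stands for $\log2$ nats.
We write $[x]^+=\max\{x,0\}$ and $\log^+x=[\log x]^+$.
The letter $\lambda$ always denotes a probability vector on $[1\ldots M]$, and
\begin{equation}
D_{mj}=\var[S_m-S_j].
\end{equation}

\begin{definition}{\bf Star states.}
The states are \emph{star states} with parameters $Q_1,\dots,Q_M\ge0$ if there is a jointly Gaussian decomposition $S_m=S_0+\St_m$, with $S_0$ independent of $(\St_1,\dots,\St_M)$, such that
\begin{equation}
\var[\St_m]\le Q_m,\qquad D_{mj}=Q_m+Q_j\quad(m\ne j).
\end{equation}
\end{definition}

\begin{definition}{\bf Network states.}
Take a connected graph on $[1\ldots M]$ with conductances $w_{mj}=w_{jm}\ge0$ and Laplacian $L$, so that $x^TLx=\sum_{m<j}w_{mj}(x_m-x_j)^2$.
Let $F\sim\Ncal(0,L^\dagger)$, where $L^\dagger$ is the pseudo-inverse.
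The states are \emph{network states} if, for some such graph, they are distributed as
\begin{equation}
S_m=S_0+F_m-\sum_j\pi_jF_j ,
\label{eq:network}
\end{equation}
where $\pi$ is a probability vector and $S_0$ is a Gaussian variable, possibly zero, independent of $F$.
\end{definition}

For network states, $D_{mj}$ is the effective resistance between $m$ and $j$.
The next lemma lists members of the two classes.
The facts about M-matrices and trees that it uses are standard; see \cite{Devriendt,Truell}.

\begin{lem}
\label{lem:classes}
Independent states of variances $Q_m$, with or without an added independent common component, are star states.
So are the states of every CCDP-ES channel, with $Q_m=c^2(1-\rho)$.
The following are network states:
\begin{enumerate}
\item[(i)] the states of the CCDP-ES channel with $c^2(1-\rho)>0$;
\item[(ii)] all states for which $\Sigma_S^{-1}$ exists and is a diagonally dominant M-matrix, that is, has non-positive off-diagonal entries and non-negative row sums;
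\item[(iii)] tree states: the receivers are distinct non-root vertices of a rooted tree, the edges carry independent Gaussian variables of arbitrary positive variances, and $S_m$ is their sum along the path from the root to $m$;
\item[(iv)] states with $(\Sigma_S)_{mj}=c^2e^{-|x_m-x_j|}$, for $c>0$ and any real $x_1<\dots<x_M$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:classes}.
\end{IEEEproof}

\section{Related Results}
\label{sec:related}

\noindent$\bullet$ {\bf CCDP channel with equivalent states.}
For two iid states, the bounds of \cite{KELW} are within $0.78$ bpcu of each other; in that special case we do not improve on them.
The inner bound superimposes a common codeword and a time-shared private one.
The outer bound extracts the state differences from the joint output entropy, after a suitable coupling of the noises.
For general $M$, the result that we strengthen is the following.

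\begin{thm}{\bf Approximate capacity for the CCDP-ES channel \cite{RS16,RS17a}.}
\label{th:RS}
For every $M$, $P$, $c$ and feasible $\rho$, superposition of a common codeword and time-shared pre-coded codewords is within $2.25$ bpcu of the capacity of the CCDP-ES channel.
\end{thm}

\medskip
\noindent$\bullet$ {\bf CCDP channel with non-equivalent states.}
Three independent states of unequal variances are treated in \cite{RS17b}, with a gap of $3$ bpcu.
States that are multiples of one sequence are treated in \cite{RS17a}, with a gap of $4$ bpcu for $M=2$ and a gap of $\frac12\log_2M+2$ bpcu under a ``strong fading'' condition.
We know of no earlier result with a gap independent of $M$ for general unequal variances, or for the correlations of Lem.~\ref{lem:classes}(ii)--(iv).

\medskip
\noindent$\bullet$ {\bf Compound GP and lattice pre-coding.}
Single-letter inner bounds for the compound GP channel appear in \cite{NEC,PS}.
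We instead use the inflated-lattice strategy of Erez, Shamai and Zamir \cite{ESZ}, in layers.
Layered modulo-lattice schemes were used for the dirty multiple-access channel by Wang \cite{Wang}.
We need one fact on lattices \cite{ZF}: there are lattices in $\Rbb^n$ whose normalized second moment tends to $1/(2\pi e)$ as $n\to\infty$.

\medskip
\noindent$\bullet$ {\bf Fisher information.}
Let $\Xi$ be a random vector in $\Rbb^n$ with finite second moments, which is the sum of some vector and an independent non-degenerate Gaussian vector.
Let $J$ be its Fisher information matrix.
We use the following facts \cite{Stam,DCT,PV}, also in their conditional forms.
\begin{enumerate}
\item[(F1)] \emph{De Bruijn's identity.} Adding independent noise $\Ncal(0,\delta K)$ increases $h(\Xi)$ at the rate $\frac12\tr(KJ)$ at $\delta=0$.
\item[(F2)] \emph{Projection.} The Fisher information of a location parameter does not increase under linear maps or under addition of independent noise.
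\item[(F3)] \emph{Isoperimetry.} $e^{2h(\Xi)/n}\,\tr(J)/n\ge2\pi e$.
\end{enumerate}
Integrating (F2) along a heat flow is an idea from proofs of the Brascamp--Lieb inequality \cite{CLL,CC}.
Here the flow is chosen as a function of the code, and the weight of the inequality changes along the flow.

\section{The M-CCDP channel with star states}
\label{sec:star}

Both of our inner bounds come from one scheme.
The interval $[1,1+P]$ is cut into layers.
Each layer is pre-coded against the stronger layers and against a linear function of the states, and it treats the weaker layers as noise.
No receiver has to decode any single layer: one outer code runs across all layers and all time-sharing phases.
The optimization of the time-sharing then reduces, by duality, to a choice of weights $\lambda$.

\begin{lem}
\label{lem:layers}
Let $\Sigma_S$ be arbitrary.
A \emph{layering} consists of levels $1=t_0<t_1<\dots<t_{\ell^*}=1+P$ and linear functions $C_1,\dots,C_{\ell^*}$ of $S$.
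Put $\alpha_\ell=1-t_{\ell-1}/t_\ell$ and
\begin{equation}
r_m=\sum_{\ell=1}^{\ell^*}\frac12\log^+\frac{t_\ell}{t_{\ell-1}+\alpha_\ell\var[S_m-C_\ell]} .
\label{eq:rm}
\end{equation}
Then $\Ccal\ge\min_\lambda\sup\sum_m\lambda_mr_m$, where the supremum is over all layerings.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:layers}.
\end{IEEEproof}

For star states, two layers per phase suffice.
The strong layer is pre-coded against the common component, and the weak one against the state of the receiver of largest weight.
For the outer bound, we apply the state-difference argument of \cite{KELW} to a random set of receivers, drawn so that each appears in proportion to its weight.

\begin{thm}{\bf Approximate capacity for the M-CCDP channel with star states.}
\label{th:star}
For star states with parameters $Q_1,\dots,Q_M$, let
\begin{equation}
R^{\rm STAR}=\min_\lambda\ \max_{1\le\tau\le1+P}\left\{\frac{\max_m\lambda_m}{2}\log\tau+\sum_m\frac{\lambda_m}{2}\log^+\frac{1+P}{\tau+\big(1-\frac{\tau}{1+P}\big)Q_m}\right\}.
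\label{eq:Rstar}
\end{equation}
Then, for every $M$ and $P$,
\begin{equation}
R^{\rm STAR}\le\Ccal\le R^{\rm STAR}+1.08\ \bpcu .
\end{equation}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:star}.
\end{IEEEproof}

By Lem.~\ref{lem:classes}, this covers every channel of Th.~\ref{th:RS}, including negative $\rho$, with less than half the gap.
It also extends \cite{RS17b} from three receivers to any number.

\section{The M-CCDP channel with network states}
\label{sec:network}

With general correlations, the set of receivers that can share a layer depends on the level of the layer.
A thin layer at level $t$, pre-coded against $S_j$, gives receiver $m$ a fraction $[1-D_{mj}/t]^+$ of its state-free rate.
Choosing the best $j$ at each level leads to
\begin{equation}
\psi_\lambda(t)=\max_j\sum_m\lambda_m\Big[1-\frac{D_{mj}}{t}\Big]^+,\qquad
R^{\rm IN}=\min_\lambda\frac12\int_1^{1+P}\psi_\lambda(t)\,\frac{dt}{t}.
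\label{eq:Rin}
\end{equation}
The minimization in \eqref{eq:Rin} is convex.

The outer bound must also proceed level by level.
The obstacle is that the encoder may spend strong layers on describing the states to the receivers, so the levels cannot be bounded separately.
We handle this by adding noise to both the input and the states.
At each noise level we take the noise covariance that maximizes the entropy of the noisy input given the noisy states and the message.
The optimality of this covariance bounds the Fisher information at every receiver.

To state the result, let $s_1,\dots,s_M$ be vectors spanning $\Rbb^d$, and put $s_0=0$.
For a probability vector $\mu$ on $[0\ldots M]$ and $u>0$, define
\begin{align}
\phi_m(\mu,u)&=\min_{\substack{a_0\in\Rbb,\ b\in\Rbb^d\\ a_0+b^Ts_m=1}}\ \Big\{\sum_{j=0}^M\mu_j\,(a_0+b^Ts_j)^2+u\|b\|^2\Big\},
\label{eq:phi}\\
\theta_\lambda(u)&=\max_\mu\sum_{m=1}^M\lambda_m\phi_m(\mu,u).
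\label{eq:theta}
\end{align}
The form in \eqref{eq:phi} is positive definite, and $(a_0,b)=(1,0)$ is feasible, so $0<\theta_\lambda\le1$.
As a minimum of linear functions, $\phi_m$ is jointly concave in $(\mu,u)$.
Hence $\theta_\lambda$ is concave, and it is clearly non-decreasing.

\begin{thm}{\bf Outer bound for the M-CCDP channel with any covariance.}
\label{th:outer}
Suppose that the Gram matrix $(s_m^Ts_j)_{m,j\in[1\ldots M]}$ is at most $\Sigma_S$ in the positive semi-definite order.
Then, for every $\lambda$ and every $U\ge1$,
\begin{equation}
\Ccal\le\frac12\int_1^U\theta_\lambda(u)\,\frac{du}{u}+\frac12\log\Big(1+\frac PU\Big).
\label{eq:outer}
\end{equation}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:outer}.
\end{IEEEproof}

It remains to compare $\theta_\lambda$ with $\psi_\lambda$.
For network states, $\phi_m$ is the effective conductance from vertex $m$ to ground, once the network is scaled by $u$ and each vertex $j$ is grounded through a conductance $\mu_j$.
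A second-moment argument bounds $\theta_\lambda-\psi_\lambda$, at suitably matched levels, by a sum over pairs of receivers.
Each pair contributes mainly at levels near its own resistance $D_{mj}$, so the total loss is bounded however many scales are present.
This gives our main result.

\begin{thm}{\bf Approximate capacity for the M-CCDP channel with network states.}
\label{th:network}
The rate $R^{\rm IN}$ in \eqref{eq:Rin} is achievable for every $\Sigma_S$.
For network states, and for every $M$ and $P$,
\begin{equation}
R^{\rm IN}\le\Ccal\le R^{\rm IN}+2.12\ \bpcu .
\end{equation}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:network}.
\end{IEEEproof}

The CCDP-ES channel corresponds to the complete graph with equal conductances.
Its covariance has two parameters, whereas the class in Lem.~\ref{lem:classes}(ii) has non-empty interior among all covariance matrices.

\section{The M-CCDP channel with other covariances}
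\label{sec:any}

The inner bound depends only on the $D_{mj}$, and the outer bound allows us to replace $\Sigma_S$ with any smaller matrix.
A channel that is close to a network is therefore covered with a controlled loss.

\begin{thm}{\bf Approximate capacity for the M-CCDP channel with non-network states.}
\label{th:any}
Suppose that $\Sigma_S\succeq\Sigma'$, where $\Sigma'$ is the covariance of network states with resistances $D'_{mj}$.
Suppose also that $D_{mj}\le\chi D'_{mj}$ for all $m,j$, where $\chi\ge1$.
Then
\begin{equation}
R^{\rm IN}\le\Ccal\le R^{\rm IN}+\Big(2.12+\frac12\log_2\chi\Big)\ \bpcu .
\end{equation}
If $\Sigma_S$ is non-singular and its correlation matrix has least eigenvalue $\epsilon$, one may take $\chi=2/\epsilon$.
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:any}.
\end{IEEEproof}

Some hypothesis on $\Sigma_S$ is needed for $R^{\rm IN}$ to be within a constant of capacity.
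Take $M=2$ and $S_2=(1+P^{-1/2})S_1$, with $\var[S_1]\ge P(1+P)$.
Then $D_{12}\ge1+P$, so $R^{\rm IN}=\frac14\log(1+P)$.
Yet Costa pre-coding for the first receiver is within $1/2$ bpcu of $\frac12\log(1+P)$ at both receivers \cite[Eq.~(36)]{RS17a}.

\section{Conclusion}
\label{sec:conclusion}

We have determined the capacity of the CCDP channel, for any number of receivers, to within $1.08$ bpcu for star states and to within $2.12$ bpcu for network states.
In both classes, capacity is approached by layered pre-coding and time-sharing under a single outer code.
For the remaining non-singular covariances our gap does not depend on the power or on the state variances, but it grows as the correlation matrix approaches singularity.
We do not obtain a gap that is uniform over all covariances.

\appendices

\section{Proof of Lem.~\ref{lem:classes}}
\label{app:classes}

The claim on independent states is immediate.
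For the CCDP-ES channel, let $S_0$ be the average of the states and put $Q=c^2(1-\rho)$.
Then $\St=S-S_0\ones$ is independent of $S_0$ and has covariance $Q(I-\ones\ones^T/M)$.
These are star states with $Q_m=Q$.
If $Q>0$, this covariance is $L^\dagger$ for the complete graph with conductances $1/(MQ)$, and (i) follows with $\pi$ uniform.

For (ii), set
\[
r=\Sigma_S^{-1}\ones,\qquad \sigma=\ones^Tr>0,\qquad \pi=r/\sigma,\qquad S_0=\pi^TS,\qquad L=\Sigma_S^{-1}-rr^T/\sigma .
\]
Since $r\ge0$, the vector $\pi$ is a probability vector and $L$ has non-positive off-diagonal entries.
Also $L\ones=0$ and $L$ has rank $M-1$, so $L$ is the Laplacian of a connected graph.
Because $\Sigma_S\pi=\ones/\sigma$, the vector $S-S_0\ones$ is independent of $S_0$, with covariance $\widetilde\Sigma=\Sigma_S-\ones\ones^T/\sigma$.
We have $L\widetilde\Sigma=I-\pi\ones^T$ and $\widetilde\Sigma\pi=0$.
Thus the covariance of $F-\ones\pi^TF$ is
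\[
(I-\ones\pi^T)L^\dagger(I-\pi\ones^T)=\widetilde\Sigma LL^\dagger L\widetilde\Sigma=\widetilde\Sigma L\widetilde\Sigma=\widetilde\Sigma ,
\]
which proves \eqref{eq:network}.

For (iii), the values at all non-root vertices have inverse covariance equal to the Laplacian of the tree, with conductances the reciprocal edge variances and with the row and column of the root deleted.
This matrix satisfies (ii).
Marginalizing a coordinate $k$ out of an inverse covariance $A$ with row sums $r$ gives entries $A_{mj}-A_{mk}A_{kj}/A_{kk}$ and row sums $r_m-A_{mk}r_k/A_{kk}$.
Both sign conditions are preserved, so we may remove the vertices that are not receivers.

For (iv), put $\rho_m=e^{-(x_{m+1}-x_m)}$ and $\rho_0=\rho_M=0$.
The matrix $c^2\Sigma_S^{-1}$ is tridiagonal, with off-diagonal entries $-\rho_m/(1-\rho_m^2)$ and row sums $(1+\rho_{m-1})^{-1}+(1+\rho_m)^{-1}-1\ge0$.
So (ii) applies.

\section{Proof of Lem.~\ref{lem:layers}}
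\label{app:layers}

Fix a layering, put $p_\ell=t_\ell-t_{\ell-1}$, and work with blocks of length $n$.
By \cite{ZF}, there are lattices $\Lambda_\ell\subset\Rbb^n$ whose Voronoi cells have second moment $p_\ell$ per dimension and log-volume $\frac n2\log(2\pi e\,p_\ell)-o(n)$.
Let the $U_\ell$ be independent and uniform on these cells, and independent of the states.
For $\ell=\ell^*,\dots,1$, define
\[
X_\ell=\Big[U_\ell-\alpha_\ell\Big(C_\ell+\sum_{k>\ell}X_k\Big)\Big]\bmod\Lambda_\ell ,
\]
and send $X=\sum_\ell X_\ell$.
Given the states and $(U_k)_{k>\ell}$, the vector $X_\ell$ is uniform on its cell.
Hence the $X_\ell$ have zero mean and are independent of each other and of the states, and $\Ebb\|X\|^2=nP$.

Modulo $\Lambda_\ell$ we have
\[
U_\ell-\alpha_\ell Y_m\equiv(1-\alpha_\ell)X_\ell-\alpha_\ell\Big(\sum_{k<\ell}X_k+S_m-C_\ell+Z_m\Big).
\]
With $\Delta=\var[S_m-C_\ell]$, the right side has second moment per dimension
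\[
(1-\alpha_\ell)^2p_\ell+\alpha_\ell^2(t_{\ell-1}+\Delta)=\alpha_\ell(t_{\ell-1}+\alpha_\ell\Delta).
\]
Neither conditioning nor reduction modulo a lattice increases differential entropy.
So $h(U_\ell|Y_m)$ is at most the Gaussian entropy with this variance.
Since $p_\ell=\alpha_\ell t_\ell$,
\[
I(U_\ell;Y_m)\ge\frac n2\log^+\frac{t_\ell}{t_{\ell-1}+\alpha_\ell\Delta}-o(n).
\]
The $U_\ell$ are independent, so $I(U_1,\dots,U_{\ell^*};Y_m)\ge nr_m-o(n)$.

Now concatenate blocks that use different layerings, in rational proportions.
This gives a memoryless channel from the collection of all the $U_\ell$ to each receiver, with a bounded input cost equal to the expected transmitted energy.
The normalized mutual informations are at least the corresponding convex combination of the vectors $(r_m)$, up to $o(1)$.
Random coding with one codebook, after an arbitrarily small power back-off, achieves the least of these $M$ mutual informations.
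Thus $\Ccal\ge\sup\min_mr_m$, with the supremum over the convex hull of the vectors \eqref{eq:rm}.
The minimax theorem gives the stated form.

\section{Proof of Th.~\ref{th:star}}
\label{app:star}

Put $A=1+P$ and $\lambda^*=\max_m\lambda_m$.

\medskip
\noindent{\bf Capacity inner bound:}
Use Lem.~\ref{lem:layers} with levels $1\le\tau\le A$, omitting a layer if it is empty.
Take $C_1=S_j$, where $\lambda_j=\lambda^*$, and $C_2=\Ebb[S_0|S]$.
The first layer gives $\frac12\log\tau$ to receiver $j$.
Since $S_m-C_2=\Ebb[\St_m|S]$, we have $\var[S_m-C_2]\le Q_m$.
Hence $\Ccal\ge R^{\rm STAR}$.

\medskip
\noindent{\bf Capacity outer bound:}
Fix $\lambda$.
Collecting weight from the receivers in increasing order of $Q_m$, we can write $\lambda_m=\lambda_m'+\lambda_m''$ with non-negative terms, and find $q\ge0$, such that
\[
\sum_m\lambda_m'=\lambda^*,\qquad \lambda'_m>0\Rightarrow Q_m\le q,\qquad \lambda_m''>0\Rightarrow Q_m\ge q .
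\]
Assume first that $q\le A$.
Put $\Wb=(W,S_0^N)$ and $\Yt_m=X^N+\St_m^N+Z^N$.
We may give all receivers the same noise $Z^N$, since each error probability depends only on one marginal channel.
By Fano's inequality and the independence of $W$ and $S_0^N$, an achievable rate $R$ satisfies
\begin{equation}
NR-o(N)\le\sum_m\lambda_mI(\Wb;\Yt_m)=\sum_m\lambda_m\big(h(\Yt_m)-h(\Yt_m|\Wb)\big).
\label{eq:fano}
\end{equation}
Write $\bar h(\cdot)=\frac2Nh(\cdot)-\log2\pi e$ for the normalized entropy of a vector of length $N$.
The power constraint gives
\begin{equation}
\bar h(\Yt_m)\le\log\big(1+(\sqrt P+\sqrt{Q_m})^2\big)\le\log(\sqrt A+\sqrt{Q_m})^2 .
\label{eq:pos}
\end{equation}

We claim that, for every receiver $j$ and every set $\mathcal B$ of other receivers,
\begin{equation}
\bar h(\Yt_j|\Wb)+\sum_{m\in\mathcal B}\bar h(\Yt_m|\Wb)\ge\sum_{m\in\mathcal B}\log^+Q_m .
\label{eq:set}
\end{equation}
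Each term on the left is non-negative because of the noise, so we may assume that $Q_m>1$ on $\mathcal B$.
The sum of the entropies is at least the joint entropy.
That equals the entropy of the differences $(\St_m^N-\St_j^N)_{m\in\mathcal B}$, which are independent of $\Wb$, plus the entropy of $\Yt_j$ given these differences and $\Wb$.
The differences have per-letter covariance $\diag(Q_m)+Q_j\ones\ones^T\succeq\diag(Q_m)$, and the last entropy is at least $h(Z^N)$.
This proves \eqref{eq:set}.

Draw $j$ with probability $\lambda_j'/\lambda^*$.
Then place each $m\ne j$ with $\lambda_m''>0$ in $\mathcal B$ with probability $\lambda_m''/(\lambda^*-\lambda_m')$, which is at most one.
Overall, $m\in\mathcal B$ with probability $\lambda_m''/\lambda^*$.
Averaging \eqref{eq:set} gives
\begin{equation}
\sum_m\lambda_m\bar h(\Yt_m|\Wb)\ge\sum_m\lambda_m''\log^+Q_m .
\label{eq:neg}
\end{equation}
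Let $\tau=\max\{1,q\}$ and $n_m=\max\{\tau,Q_m\}$.
Then $n_m=\tau$ if $\lambda_m'>0$, and $n_m=\max\{1,Q_m\}$ if $\lambda''_m>0$.
So \eqref{eq:fano}, \eqref{eq:pos} and \eqref{eq:neg} give
\begin{equation}
\Ccal\le\frac{\lambda^*}2\log\tau+\sum_m\frac{\lambda_m}2\log\frac{(\sqrt A+\sqrt{Q_m})^2}{n_m}.
\label{eq:starout}
\end{equation}

\medskip
\noindent{\bf Gap between inner and outer bound:}
Compare the $m$-th logarithm in \eqref{eq:starout} with the $m$-th one in \eqref{eq:Rstar}, for the same $\lambda$ and $\tau$.
If $Q_m\ge A$, the former is at most $\log4$.
Otherwise $x=n_m/A\le1$, and
\[
\tau+\Big(1-\frac\tau A\Big)Q_m=A\Big(1-\Big(1-\frac\tau A\Big)\Big(1-\frac{Q_m}A\Big)\Big)\le n_m(2-x).
\]
The difference of the logarithms is then at most $\log\big((1+\sqrt x)^2(2-x)\big)$.
The argument is largest at $\sqrt x=(\sqrt{17}-1)/4$, where it equals $(71+17\sqrt{17})/32<4.41$.
The gap is thus less than $\frac12\log_24.41<1.08$ bpcu.

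If $q>A$, write $\St$ as the sum of two independent Gaussian vectors, the first having $A/q$ times its covariance, and include the second in $\Wb$.
The argument above then applies to the parameters $Q_mA/q$, with $\tau=A$.
At $\tau=A$, the expression in braces in \eqref{eq:Rstar} does not depend on the $Q_m$, so the same conclusion holds.
Finally, minimize over $\lambda$.

\section{Proof of Th.~\ref{th:outer}}
\label{app:outer}

\noindent{\bf Setup:}
By the hypothesis on the Gram matrix, we can write $S_m=S_m'+s_m^TG$, where $G\sim\Ncal(0,I_d)$ is independent of $S'$.
Fix a code, put $\Wb=(W,S'^N)$, and again use one noise $Z^N$ for all receivers.
Define the $(1+d)\times N$ array and the vectors
\[
\Xi^0=\begin{pmatrix}X^N+Z^N\\ G^N\end{pmatrix},\qquad v_j=\begin{pmatrix}1\\ s_j\end{pmatrix},\quad j\in[0\ldots M].
\]
The $v_j$ span $\Rbb^{1+d}$.
Since $v_m^T\Xi^0=Y_m^N-S_m'^N$, we have $I(W;Y_m^N)\le I(\Wb;v_m^T\Xi^0)$.

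To make all Fisher informations finite, let $\Xi$ be $\Xi^0$ plus independent iid $\Ncal(0,\eta)$ entries, where $\eta>0$.
For $s\ge0$, let $Y_m(s)$ be $v_m^T\Xi$ plus independent white Gaussian noise of variance $s$.
The vector $v_m^T\Xi^0$ contains unit noise that is independent of its other terms and of $\Wb$.
So adding noise of variance $\eta\|v_m\|^2$ raises its entropy given $\Wb$ by at most $N\eta\|v_m\|^2/2$, and it does not lower the unconditional entropy.
Hence
\begin{equation}
I(W;Y_m^N)\le I(\Wb;Y_m(0))+N\eta\|v_m\|^2/2 .
\label{eq:smooth}
\end{equation}
Let $Nf_m(s)$ be the trace of the Fisher information matrix of $Y_m(s)$ given $\Wb$.
Put $T=U-1$.
By (F1) and $h(Y_m(0))\le h(Y_m(T))$,
\begin{equation}
\frac2NI(\Wb;Y_m(0))\le\int_0^Tf_m(s)\,ds+\frac2NI(\Wb;Y_m(T)).
\label{eq:split}
\end{equation}

\medskip
\noindent{\bf The extremal noise:}
For a $(1+d)\times(1+d)$ matrix $K\succeq0$, let $\Xi_K$ be $\Xi$ plus independent noise with iid $\Ncal(0,K)$ columns.
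Call its first row $V_K$ and the remaining rows $G_K$.
The array $G_K$ is independent of $\Wb$ and has iid Gaussian columns with a covariance $B_K\succeq I_d$.
Define
\[
g(K)=\frac1Nh(V_K|G_K,\Wb),\qquad J(K)=\frac1N\sum_{i=1}^N\Ebb[\sigma_i\sigma_i^T],
\]
where $\sigma_i$ is the gradient of $\log p(\Xi_K|\Wb)$ with respect to the $i$-th column.
We have $J(K)\preceq I/\eta$, and $g$ is continuous.
Since $Ng(K)=h(\Xi_K|\Wb)-h(G_K)$, (F1) gives, for every $Q\succeq0$,
\begin{equation}
\frac{d}{d\delta}\,g(K+\delta Q)\Big|_{\delta=0^+}=\frac12\tr\big(Q\widehat J(K)\big),\qquad \widehat J(K)=J(K)-\begin{pmatrix}0&0\\0&B_K^{-1}\end{pmatrix}.
\label{eq:grad}
\end{equation}

The set $\mathcal K_s=\{K\succeq0:\ v_j^TKv_j\le s\text{ for all }j\in[0\ldots M]\}$ is compact.
Let $K_s$ maximize $g$ on it, and put
\[
u(s)=\frac{e^{2g(K_s)}}{2\pi e},\qquad y(s)=\max_{Q\in\mathcal K_1}\tr\big(Q\widehat J(K_s)\big).
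\]
The function $u$ is non-decreasing.
We record three further properties.

First, $sv_0v_0^T\in\mathcal K_s$, because $v_0^Tv_j=1$ for all $j$.
For this $K$, the row $V_K$ is $X^N$ plus white noise of variance at least $1+s$ that is independent of $(X^N,G_K,\Wb)$.
Therefore
\begin{equation}
u(s)\ge1+s .
\label{eq:p1}
\end{equation}

Second, $Nv_0^T\widehat J(K_s)v_0$ is the trace of the Fisher information matrix of $V_{K_s}$ given $(G_{K_s},\Wb)$.
Taking $Q=v_0v_0^T$, and using (F3) with Jensen's inequality, we get
\begin{equation}
y(s)\ge v_0^T\widehat J(K_s)v_0\ge1/u(s).
\label{eq:p2}
\end{equation}

Third, $K_s+\delta Q\in\mathcal K_{s+\delta}$ for every $Q\in\mathcal K_1$.
By \eqref{eq:grad}, wherever $u$ is differentiable,
\begin{equation}
u'(s)/u(s)\ge y(s).
\label{eq:p3}
\end{equation}

\medskip
\noindent{\bf Fisher information at the receivers:}
Fix $s$ and write $y=y(s)$.
The semi-definite program defining $y$ is strictly feasible, and its dual is
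\[
y=\min\Big\{\sum_{j=0}^M\nu_j:\ \nu_j\ge0,\ \ \widehat J(K_s)\preceq\sum_{j=0}^M\nu_jv_jv_j^T\Big\},
\]
with the minimum attained.
Put $\mu=\nu/y$ for a minimizer $\nu$.
Since $B_{K_s}^{-1}\preceq I_d$, every vector $a=(a_0,b)$ satisfies
\begin{equation}
a^TJ(K_s)a\le y\sum_{j=0}^M\mu_j(a^Tv_j)^2+\|b\|^2 .
\label{eq:dual}
\end{equation}

Suppose that $a^Tv_m=1$.
Translating the $i$-th column of $\Xi_{K_s}$ by $\delta a$ translates the $i$-th entry of $v_m^T\Xi_{K_s}$ by $\delta$.
Moreover $v_m^TK_sv_m\le s$, so $Y_m(s)$ has the same joint law with $\Wb$ as $v_m^T\Xi_{K_s}$ plus independent noise.
By (F2), $f_m(s)\le a^TJ(K_s)a$.
Minimizing \eqref{eq:dual} over such $a$, and using \eqref{eq:p2}, gives
\[
f_m(s)\le y\,\phi_m(\mu,1/y)\le y\,\phi_m(\mu,u(s)).
\]
The same $\mu$ serves all receivers.
With \eqref{eq:p3} we obtain, for almost every $s$,
\[
\sum_m\lambda_mf_m(s)\le\theta_\lambda(u(s))\,\frac{u'(s)}{u(s)}=\frac d{ds}\Theta(u(s)),\qquad\text{where }\ \Theta(x)=\int_1^x\theta_\lambda(u)\frac{du}u .
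\]
The integral of the derivative of a non-decreasing function is at most its increment, and $u(0)\ge1$.
Thus
\begin{equation}
\int_0^T\sum_m\lambda_mf_m(s)\,ds\le\Theta(u(T)).
\label{eq:int}
\end{equation}

\medskip
\noindent{\bf Capacity outer bound:}
We now bound the last term of \eqref{eq:split}.
Since $G_{K_T}$ is independent of $\Wb$ and $v_0^TK_Tv_0\le T$,
\begin{equation}
I(\Wb;Y_m(T))\le I(\Wb;\Xi_{K_T})=I(\Wb;V_{K_T}|G_{K_T})\le\frac N2\log\frac{1+P+\eta+T}{u(T)} .
\label{eq:tail}
\end{equation}
The function $\Theta(x)-\log x$ is non-increasing because $\theta_\lambda\le1$, and $u(T)\ge U$ by \eqref{eq:p1}.
So \eqref{eq:split}, \eqref{eq:int} and \eqref{eq:tail} yield
\[
\frac2N\sum_m\lambda_mI(\Wb;Y_m(0))\le\Theta(U)+\log\frac{U+P+\eta}{U}.
\]
Use \eqref{eq:smooth}, let $\eta\to0$, and apply Fano's inequality to obtain \eqref{eq:outer}.

\section{Proof of Th.~\ref{th:network}}
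\label{app:network}

Fix $\lambda$, and write $\psi=\psi_\lambda$ and $\theta=\theta_\lambda$.

\medskip
\noindent{\bf Capacity inner bound:}
In Lem.~\ref{lem:layers}, take $t_\ell=e^{\ell\delta}$ with $\delta=\log(1+P)/\ell^*$, so that $\alpha_\ell=\alpha=1-e^{-\delta}$.
Let $C_\ell=S_j$, where $j$ attains the maximum in $\psi(t_\ell)$.
The $\ell$-th term of \eqref{eq:rm} is
\[
-\frac12\log\Big(1-\alpha\Big[1-\frac{D_{mj}}{t_\ell}\Big]^+\Big)\ge\frac\alpha2\Big[1-\frac{D_{mj}}{t_\ell}\Big]^+ .
\]
Since $\psi$ is non-decreasing,
\[
\sum_m\lambda_mr_m\ge\frac\alpha2\sum_\ell\psi(t_\ell)\ge\frac\alpha{2\delta}\int_1^{1+P}\psi(t)\frac{dt}t .
\]
As $\ell^*\to\infty$ we have $\alpha/\delta\to1$.
This gives $\Ccal\ge R^{\rm IN}$ for every $\Sigma_S$.

\medskip
\noindent{\bf Capacity outer bound:}
Write $L^\dagger=BB^T$, where $B$ is $M\times(M-1)$ of full column rank.
Then $B^TLB=I$.
Apply Th.~\ref{th:outer} with $s_m=B^T(e_m-\pi)$, where $e_m$ is the $m$-th unit vector.
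The Gram matrix of the $s_m$ is the covariance of $S-S_0\ones$, as the theorem allows.

The map from $(a_0,b)$ to the vector $x$ with entries $x_m=a_0+b^Ts_m$ is a bijection of $\Rbb^M$.
It satisfies $\|b\|^2=x^TLx$ and $a_0=\pi^Tx$.
By convexity, $a_0^2\le\sum_j\pi_jx_j^2$.
So spreading the mass $\mu_0$ over $[1\ldots M]$ according to $\pi$ does not decrease any $\phi_m$, and we may take $\mu_0=0$ in \eqref{eq:theta}.

Fix $u>0$ and such a maximizing $\mu$.
Put
\[
H=(\diag\mu+uL)^{-1},\qquad \gamma_{mj}=\frac{H_{mj}}{\sqrt{H_{mm}H_{jj}}} .
\]
Then $\phi_m=\min_{x_m=1}x^TH^{-1}x=1/H_{mm}$ and $\theta(u)=\sum_m\lambda_m\phi_m$.
We need two properties of $H$.

First, $\ones^TH^{-1}\ones=1$, so the Cauchy--Schwarz inequality gives $(\ones^Tx)^2\le x^THx$ for all $x$.
Taking $x_m=\lambda_m\phi_m$, we get
\begin{equation}
\theta(u)^2\le\sum_{m,j}\lambda_m\lambda_j\sqrt{\phi_m\phi_j}\,\gamma_{mj}.
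\label{eq:second}
\end{equation}

Second, for $m\ne j$,
\begin{equation}
z_{mj}:=\sqrt{\phi_m\phi_j}\,\frac{\gamma_{mj}}{1-\gamma_{mj}^2}\le\frac u{D_{mj}} .
\label{eq:z}
\end{equation}
To see this, note that $-z_{mj}$ is the off-diagonal entry of the inverse of the $\{m,j\}$ block of $H$.
That inverse is the Schur complement of $\diag\mu+uL$ onto $\{m,j\}$.
If $O$ is the set of the other vertices, then
\[
z_{mj}=uw_{mj}+u^2\,w_{mO}\,(\diag\mu_O+uL_{OO})^{-1}\,w_{Oj}.
\]
The matrices $uL_{OO}$ and $\diag\mu_O+uL_{OO}$ are positive definite with non-positive off-diagonal entries, so their inverses have non-negative entries.
Hence so does
\[
(uL_{OO})^{-1}-(\diag\mu_O+uL_{OO})^{-1}=(uL_{OO})^{-1}(\diag\mu_O)(\diag\mu_O+uL_{OO})^{-1}.
\]
Thus $z_{mj}$ is at most the value of the same expression with $\mu_O=0$.
That value is $u$ times the effective conductance $1/D_{mj}$ between $m$ and $j$, which proves \eqref{eq:z}.

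\medskip
\noindent{\bf Gap between inner and outer bound:}
We first compare the two integrands.
Fix $t>0$ and put $k_{mj}=[1-D_{mj}/t]^+$.
Since $\sqrt{\phi_m\phi_j}\le(\phi_m+\phi_j)/2$ and $k_{mj}=k_{jm}$,
\begin{equation}
\sum_{m,j}\lambda_m\lambda_j\sqrt{\phi_m\phi_j}\,k_{mj}\le\sum_j\lambda_j\phi_j\sum_m\lambda_mk_{mj}\le\theta(u)\psi(t).
\label{eq:kernel}
\end{equation}
Let $m\ne j$, and drop the subscripts on $z$, $\gamma$ and $k$.
If $\gamma>k$, then
\[
\sqrt{\phi_m\phi_j}\,(\gamma-k)=z\,\frac{(1-\gamma^2)(1-k^2/\gamma^2)}{1+k/\gamma}\le\frac u{D_{mj}}\,\frac{(1-k)^2}{1+k},
\]
by \eqref{eq:z}, $\gamma^2+k^2/\gamma^2\ge2k$ and $\gamma<1$.
The final bound also holds if $\gamma\le k$, since the left side is then non-positive.
We have $(1-k)^2/(1+k)=\omega(t/D_{mj})$, where
\[
\omega(x)=\begin{cases}1&x\le1\\[1mm] \dfrac1{x(2x-1)}&x>1,\end{cases}\qquad\qquad\int_0^\infty\omega(x)\,dx=1+\log2 .
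\]
Subtract \eqref{eq:kernel} from \eqref{eq:second}.
The diagonal terms cancel, and we obtain, for all $u,t>0$,
\begin{equation}
\theta(u)\le\psi(t)+\frac u{\theta(u)}\,E(t),\qquad E(t)=\sum_{m\ne j}\frac{\lambda_m\lambda_j}{D_{mj}}\,\omega\Big(\frac t{D_{mj}}\Big).
\label{eq:key}
\end{equation}
Note that $\int_0^\infty E(t)\,dt\le1+\log2$.

We now integrate.
Let $\kappa=2.4$.
If $1+P\le\kappa$, then \eqref{eq:outer} with $U=1$ gives $\Ccal\le\frac12\log\kappa$, and we are done.
Otherwise, set
\[
U=\frac{1+P}\kappa,\qquad t(u)=\frac{\kappa u}{\theta(u)} .
\]
Since $\theta$ is concave and positive on $(0,\infty)$, the function $t(u)$ is non-decreasing and locally Lipschitz.
Also $t(1)\ge\kappa>1$ and $t(U)=(1+P)/\theta(U)$.
From $du/u=dt/t+d\theta/\theta$ we get
\[
\int_1^U\theta(u)\frac{du}u=\int_1^U\theta(u)\frac{t'(u)}{t(u)}\,du+\theta(U)-\theta(1).
\]
Where $t(u)\le1+P$, use \eqref{eq:key} at $t=t(u)$, which reads $\theta(u)\le\psi(t)+tE(t)/\kappa$.
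Elsewhere, use $\theta(u)\le\theta(U)$.
This gives
\[
\int_1^U\theta(u)\frac{du}u\le\int_1^{1+P}\psi(t)\frac{dt}t+\frac{1+\log2}\kappa+\theta(U)\log\frac1{\theta(U)}+\theta(U).
\]
The last two terms sum to at most $1$, and $\log(1+P/U)\le\log(1+\kappa)$.
By Th.~\ref{th:outer},
\begin{equation}
\Ccal\le\frac12\int_1^{1+P}\psi_\lambda(t)\frac{dt}t+\frac12\Big(1+\log(1+\kappa)+\frac{1+\log2}\kappa\Big).
\label{eq:final}
\end{equation}
The constant is less than $1.465$ nats, which is less than $2.12$ bpcu.
Minimizing over $\lambda$ completes the proof.

\section{Proof of Th.~\ref{th:any}}
\label{app:any}

Achievability is part of Th.~\ref{th:network}.
For the outer bound, take the vectors $s_m$ of App.~\ref{app:network} for the network $\Sigma'$.
Their Gram matrix is at most $\Sigma'\preceq\Sigma_S$, so Th.~\ref{th:outer} applies to the given channel.
Hence \eqref{eq:final} holds with $\psi_\lambda$ replaced by the function $\psi_\lambda'$ built from the $D'_{mj}$.
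Since $D'_{mj}\ge D_{mj}/\chi$, we have $\psi'_\lambda(t)\le\psi_\lambda(\chi t)$.
Since $0\le\psi_\lambda\le1$,
\[
\int_1^{1+P}\psi'_\lambda(t)\frac{dt}t\le\int_\chi^{\chi(1+P)}\psi_\lambda(t)\frac{dt}t\le\int_1^{1+P}\psi_\lambda(t)\frac{dt}t+\log\chi .
\]
This proves the first claim.

For the second, let $\Sigma'$ be $\epsilon$ times the diagonal part of $\Sigma_S$.
Then $\Sigma'\preceq\Sigma_S$, and $\Sigma'$ satisfies Lem.~\ref{lem:classes}(ii).
For $m\ne j$,
\[
D_{mj}\le2\big(\var[S_m]+\var[S_j]\big)=\frac2\epsilon\,D'_{mj},
\]
so $\chi=2/\epsilon$ is admissible.

\end{document}
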